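# A Sharp Square-Root Law for the Markov Approximation of Regular Moving Aggregate Copula Time Series (MAGMAR-Copulas)

Claude

*Autonomous unpublished manuscript*

**Abstract.** A moving aggregate (MAG) part frees a copula-based time series model from the Markov restriction. We determine how much can be gained in this way. Let $\Delta_m$ be the expected log-likelihood per observation that is lost when a stationary, causal MAGMAR$(p,q)$ series is replaced by the best Markov model of order $m$. For all $p$ and $q$ we prove $\Delta_m=O(m^{-1/2})$, provided that the MAG part is regular. This is a smoothness and non-degeneracy condition, and it holds for D-vines of normal, $t$, Clayton, Gumbel and Frank copulas. The rate cannot be improved. For regular, stochastically monotone MAG$(1)$ series we compute the limit of $\sqrt m\,\Delta_m$. It is about $0.336$ for the Frank copula with parameter $e^2$, and it is also positive at a critical parameter of the Clayton and Gumbel families. These 1-dependent series are harder to approximate by Markov models than any Gaussian ARMA process, for which $\Delta_m=O(1/m)$. Without non-degeneracy, $\Delta_m$ can tend to zero arbitrarily slowly.

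*Keywords:* Copula-based time series, Lyapunov exponent, Markov approximation, Moving aggregate, Partial dependence

## 1. Introduction

Copula-based time series models describe a stationary series by its marginal distribution and the copula of $m+1$ consecutive observations (Darsow et al., 1992; Chen and Fan, 2006). They are therefore Markov of order $m$. To remove this restriction, Pappert (2024) drives such a model by a moving aggregate, the $q$-dependent copula process of Joe (2014, Sect. 3.14). The resulting MAGMAR$(p,q)$-copula model has few parameters and, in general, partial dependence at every lag.

Pappert (2024) reports better fits than with Markov copula models, and recommends the model when long-term dependence is non-Gaussian. This raises a quantitative question. How large can the advantage over a Markov$(m)$ model be? In particular, can a non-Gaussian moving aggregate create more long-term partial dependence than a linear moving average?

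We measure the advantage by the loss $\Delta_m$ in expected log-likelihood per observation. First, we show that $\Delta_m=O(m^{-1/2})$ for every causal MAGMAR$(p,q)$ series with a regular MAG part. Second, we show that this bound is attained by standard copulas with $q=1$. For example, the MAG$(1)$ series with Frank parameter $e^2$ satisfies
$$\Delta_m\sim\sqrt{\frac{4-\pi^2/3}{2\pi m}}.$$
A Markov model needs an order of about $0.113\,\varepsilon^{-2}$ to come within $\varepsilon$ of this series as $\varepsilon\to0$. For the least favorable Gaussian MA$(1)$ process the order is about $0.5\,\varepsilon^{-1}$. Among regular monotone MAG$(1)$ models the slow rate occurs only at a non-linear analogue of a unit root, and we also compute the loss for parameters approaching such a point. Third, we show that smoothness alone implies no rate.

Sect. 2 introduces the model and the loss and reviews known rates. Sect. 3 contains the general results, which are applied to standard copulas in Sect. 4. Sect. 5 concludes. Supporting results are in Appendix A and the proofs are in Appendix B.

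## 2. Copula-based Time Series Models and their Markov Approximation

### 2.1. MAGMAR-copulas

Let $w_t\overset{iid}{\sim}U(0,1)$, $t\in\mathbb Z$. We write $X_{i:j}=(X_i,\dots,X_j)$ and $X_{\le j}=(X_i)_{i\le j}$. For $q\ge1$, the MAG$(q)$ series is
$$V_t=g(w_t,w_{t-1},\dots,w_{t-q}).$$
The *MAG function* $g(x_0,\dots,x_q)$ is the conditional quantile function of a $(q+1)$-variate copula whose last $q$ coordinates are independent. Hence $V_t\sim U(0,1)$. We assume that $g$ is an increasing bijection of $(0,1)$ in $x_0$, and we write $\partial_i$ for the derivative in $x_i$. For $q=1$, the inverse of $g(\cdot,v)$ is the $h$-function $h(\cdot,v)$. For a D-vine whose pair-copulas have conditional quantile functions $g_1,\dots,g_q$,
$$g(x)=g_1\big(g_2(\cdots g_q(x_0,x_q)\cdots,x_2),x_1\big).\tag{1}$$

A MAGMAR$(p,q)$ series solves $R(U_{t-p:t-1},U_t)=V_t$. Here $R$ is the Rosenblatt function of the AR-copula, assumed bijective in its last argument. For $p=0$ we have $U_t=V_t$.

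We call $\{U_t\}$ *causal* if $U_t=\mathcal M(V_t,V_{t-1},\dots)$ for a fixed measurable map $\mathcal M$. A causal series is stationary. The solutions constructed in Propositions 4 and 5 of Pappert (2024) are causal.

### 2.2. The Markov loss

Let $I(\cdot\,;\cdot\mid\cdot)$ denote conditional mutual information, with natural logarithms.

**Definition 1 (Markov loss).** For a stationary series $\{U_t\}$ and $m\ge0$,
$$\Delta_m(U)=I(U_1;U_{\le -m}\mid U_{1-m:0}).$$

This is the smallest expected Kullback–Leibler divergence of the law of $U_1$ given $U_{\le0}$ from a predictive distribution that uses only $U_{1-m:0}$. The minimum is attained by the Markov$(m)$ model built from the true margin and the true copula of $m+1$ consecutive observations. Every other Markov$(m)$ model loses at least as much. The loss is invariant under strictly increasing marginal transformations, so the marginal adjustment of Pappert (2024) plays no role.

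By the chain rule,
$$\Delta_m(U)=\sum_{k>m}I_k(U),\qquad I_k(U)=I(U_0;U_k\mid U_{1:k-1}).\tag{2}$$
Thus $\Delta_m$ is non-increasing in $m$ and equals the total partial dependence beyond lag $m$.

### 2.3. Review of known rates

For Gaussian series, $I_k=-\frac12\log(1-\alpha_k^2)$, where $\alpha_k$ is the partial autocorrelation. Gaussian ARMA processes have $\Delta_m=O(1/m)$, even with moving average unit roots (Grenander and Rosenblatt, 1954). The unit-root MA$(1)$ process has $\Delta_m=\frac12\log\frac{m+2}{m+1}$. Fractionally integrated noise has $\alpha_k=d/(k-d)$ (Hosking, 1981), so even this long-memory process has a loss of order $1/m$.

For functions of finite Markov chains with positive transition probabilities, the loss decays exponentially (Birch, 1962). Slower decay is studied in information theory in terms of the excess entropy $\sum_m\Delta_m$ (Crutchfield and Feldman, 2003). Processes with power-law growth of the partial sums have been constructed as models of language; see Dębowski (2011).

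Among copula models, Bladt and McNeil (2022) prescribe the partial copulas, so that their decay is an input of the model. Pappert and Joe (2026) study the dependence of consecutive MAG$(1)$ observations. To our knowledge, no rate for $\Delta_m$ was available for non-Gaussian moving aggregates.

## 3. The Markov Loss of MAGMAR-Copulas

### 3.1. Regular moving aggregates

Let $\delta(x)=\min_i\min\{x_i,1-x_i\}$.

**Definition 2 (Smooth and regular MAG functions).** The function $g$ is *smooth with constant* $K\ge1$ if it is $C^2$ on $(0,1)^{q+1}$, and if $1/\partial_0g$ and all partial derivatives of order one and two are bounded in absolute value by $K\delta^{-K}$. It is *regular with constant* $K$ if in addition
$$\mathbb E\,|\partial_qg(w_0,\dots,w_{-q})|^{-1/K}\le K.\tag{3}$$

The bounds allow tail dependence. Eq. 3 allows $\partial_qg$ to change sign, as it does for the $t$-copula.

**Proposition 1.** *Let $g$ be given by Eq. 1. Suppose each pair-copula is a normal or $t$-copula with correlation in $(-1,1)$, a Clayton copula with positive parameter, or a Gumbel, Frank or independence copula. If the last pair-copula is not the independence copula, then $g$ is regular.*

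*Proof.* See Appendix B.1.

### 3.2. Upper bound for all model orders

**Proposition 2.** *Every causal MAGMAR$(p,q)$ series with a regular MAG function satisfies $\Delta_m(U)=O(m^{-1/2})$.*

*Proof.* See Appendix B.2.

No invertibility of the MAG part is needed, and the AR-copula is restricted only through causality. The proof bounds the information between two adjacent blocks by the accuracy with which one observation can be interpolated from the others. This accuracy is controlled by the fluctuations of a product of random matrices.

### 3.3. Exact asymptotics for MAG order one

Let $q=1$. We call $g$ *monotone* if $\partial_1g$ has no zero. The innovations satisfy the residual recursion $w_t=h(V_t,w_{t-1})$, whose log-derivative is
$$\xi_t=\log\Big|\frac{\partial h}{\partial v}(V_t,w_{t-1})\Big|=\log\Big|\frac{\partial_1g}{\partial_0g}(w_t,w_{t-1})\Big|.$$
Put
$$\lambda=\mathbb E\xi_1,\qquad\sigma^2=\operatorname{Var}\xi_1+2\operatorname{Cov}(\xi_1,\xi_2).$$
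The Lyapunov exponent $\lambda$ is the quantity whose sign governs local invertibility in Chan and Tong (2010). The case $\lambda=0$ corresponds to a unit root.

A lower bound must exclude that the AR-part cancels the MAG-part. We do so by requiring
$$I(U_{1-p:0};w_0)<\infty,\tag{4}$$
which is no restriction for $p=0$.

**Proposition 3.** *Consider causal MAGMAR$(p,1)$ series that have a regular, monotone MAG function and satisfy Eq. 4.*

*i) For every such series,*
$$\lim_{m\to\infty}\sqrt m\,\Delta_m(U)=\begin{cases}\sigma/\sqrt{2\pi},&\lambda=0,\\ 0,&\lambda\ne0.\end{cases}$$

*ii) Let $U^{(m)}$ be a sequence of such series with common $p$ and $K$ and a common bound in Eq. 4. If $\sigma_m\to\sigma$ and $\sqrt m\,\lambda_m\to\ell\in[-\infty,\infty]$, then*
$$\sqrt m\,\Delta_m(U^{(m)})\to\mathbb E(\sigma \mathcal N-|\ell|)^+,\qquad \mathcal N\sim N(0,1).$$

*Proof.* See Appendix B.3.

Part ii) shows that the slow rate persists in a window $|\lambda|=O(m^{-1/2})$. The reason for the rate is as follows. A small error in $w_0$ is multiplied by $\exp(\xi_1+\dots+\xi_k)$ after $k$ steps, and the observations reveal the error as soon as it is large at any step. The information about $w_0$ therefore grows like the maximum of a random walk. Such random-walk fluctuations are familiar from disordered one-dimensional systems (Dyson, 1953; Sinai, 1982).

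### 3.4. Smoothness alone gives no rate

**Proposition 4.** *Let $\varepsilon_m>0$ tend to zero. There is a MAG$(1)$ series with a smooth, monotone MAG function, and with a copula density bounded above and away from zero, such that $\Delta_m(V)\to0$ and $\Delta_m(V)\ge\varepsilon_m$ for all large $m$.*

*Proof.* See Appendix B.4.

Hence Eq. 3 cannot be dropped from Proposition 2.

## 4. Application to Standard Copulas

Table 1 lists the constants for three families. Here $\psi$ is the digamma function, and decimals are rounded.

*Table 1: Constants of MAG$(1)$-copulas with parameter $\theta\neq0$.*

| Copula | $\lambda$ | $\sigma^2$ | Zeros of $\lambda$ | $\lim\sqrt m\,\Delta_m$ at the zeros |
|---|---|---|---|---|
| normal | $\log\big(\lvert\theta\rvert/\sqrt{1-\theta^2}\big)$ | $0$ | $\pm1/\sqrt2$ | $0$ |
| Frank | $\log\lvert\theta\rvert-2$ | $4-\pi^2/3$ | $\pm e^2$ | $0.336$ |
| Clayton, $\theta>0$ | $\log(1+\theta)+\psi(1)-\psi(2+1/\theta)$ | $\psi'(1)-\psi'(2+1/\theta)$ | $2.44$ | $0.42$ |

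**Proposition 5.** *The formulas in Table 1 hold. Each of the Frank, Clayton and Gumbel families contains a positive parameter with $\lambda=0$ and $\sigma>0$. At such a parameter, $\Delta_m\sim\sigma/\sqrt{2\pi m}$ for the MAG$(1)$ series, and also for the MAGMAR$(1,1)$ series with a normal AR-copula with any parameter $\phi\in[0,1)$.*

*Proof.* See Appendix B.5.

For the normal copula the sum of the $\xi_t-\lambda$ telescopes, which is why the effect is absent from the Gaussian theory. The Frank density is bounded above and away from zero, so the effect does not require tail dependence.

## 5. Conclusion

A causal MAGMAR series with a regular MAG part has a log-likelihood advantage of order at most $m^{-1/2}$ per observation over the best Markov$(m)$ model. Frank, Clayton and Gumbel moving aggregates of order one attain this rate at critical parameters. Non-Gaussian moving aggregates can thus create more long-term partial dependence than any Gaussian ARMA model, and higher model orders cannot make the decay slower still.

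We have not determined the limit constant for $q\ge2$ or for non-monotone copulas. Our results concern the tail sums in Eq. 2. They suggest, but do not prove, that $I_k\sim\sigma k^{-3/2}/\sqrt{8\pi}$ at the parameters of Proposition 5.

## Appendix A. Supporting Results

The letter $C$ denotes finite constants that may change from line to line. We often use that the maximum of $n$ non-negative variables with a common bound on an exponential moment is $O(\log(n+1))$ in $L^2$.

### A.1. Removing the AR-part

**Lemma 1.** *Let $L_n=I(V_{\le0};V_{1:n})$. For a causal series, with $Z=U_{1-p:0}$,*
$$L_n=\sum_{m=0}^{n-1}\Delta_m(V)=I(Z;V_{1:n})+\sum_{m=0}^{n-1}\Delta_{p+m}(U).$$

*Proof.* The first equality is the chain rule. By causality, $U_{\le0}$ and $V_{\le0}$ determine each other. Given $Z$, so do $U_{1:k}$ and $V_{1:k}$ for every $k$. Hence $\Delta_{p+m}(U)=I(V_{m+1};V_{\le0}\mid Z,V_{1:m})$. These terms add up to $I(V_{1:n};V_{\le0}\mid Z)$. Since $Z$ is a function of $V_{\le0}$, the second equality follows. ∎

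### A.2. Products of finitely dependent random matrices

For a stationary sequence of a.s. invertible $d\times d$ matrices, write $A_{i,j}=A_j\cdots A_{i+1}$, with $A_{i,i}$ the identity. The sequence has an *exponential moment* if $\mathbb E(\|A_1\|^s+\|A_1^{-1}\|^s)<\infty$ for some $s>0$. Its *top exponent* is $\gamma=\inf_n n^{-1}\mathbb E\log\|A_{0,n}\|$. In the ergodic case this is the a.s. limit of $n^{-1}\log\|A_{0,n}\|$.

A semigroup of invertible matrices is *strongly irreducible* if it preserves no finite union of proper non-zero subspaces. It is *proximal* if some sequence of multiples of its elements converges to a matrix of rank one. We use two published results.

**(F1)** (Le Page, 1982; Bougerol and Lacroix, 1985, Part A, Sects. V.4–V.5.) Let $M_t$ be iid with an exponential moment, and let their support generate a strongly irreducible, proximal semigroup. Then $\mathbb E\|M_{0,n}\|^s\le C\kappa(s)^n$ for all $n$ and $0\le s\le s_0$. Here $s_0>0$, and $\kappa$ is analytic near $0$ with $\kappa(0)=1$ and $\kappa'(0)=\gamma$. For $d=1$ this is elementary.

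**(F2)** (Benoist and Quint, 2016, Lemma 4.13.) Every strongly irreducible semigroup has a strongly irreducible, proximal representation $\varrho$ on a subquotient of some exterior power $\wedge^r\mathbb R^d$, $r\ge1$, such that $C^{-1}\|M\|^r\le\|\varrho(M)\|\le\|M\|^r$ on the semigroup.

The next lemma needs neither independence nor irreducibility. Its third step combines the maximal-rank argument of control theory (Krener, 1974) with the splitting of Nummelin (1978).

**Lemma 2.** *Let $A_t=A(w_t,\dots,w_{t-q})$, where $A$ is $C^1$ on $(0,1)^{q+1}$. Suppose that $A_t$ is a.s. invertible and has an exponential moment. Then*
$$\mathbb E\max_{0\le i\le j\le n}\big(\log\|A_{i,j}\|-(j-i)\gamma\big)=O(\sqrt n).$$

*Proof.* After multiplying $A$ by $e^{-\gamma}$ we may assume $\gamma=0$. Call a sequence *good* if $\mathbb E\max_{0\le i\le j\le n}\log\|A_{i,j}\|=O(\sqrt n)$.

*Step 1: passing to cycles.* Let $(A_t)$ be any stationary, finitely dependent sequence with an exponential moment and top exponent at most $0$. Let $0\le\tau_0<\tau_1<\cdots$ be random times with iid gaps, where $\tau_0$ and the gaps have exponential tails. Suppose that
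$$M_k=B_k^{-1}A_{\tau_{k-1},\tau_k}B_{k-1},\qquad k\ge1,$$
are iid for some random matrices with $\|B_k^{\pm1}\|\le C$. We claim that $(M_k)$ has an exponential moment and top exponent at most $0$, and that $(A_t)$ is good if $(M_k)$ is.

Put $N_t=\log\max\{\|A_t\|,\|A_t^{-1}\|\}$. Then
$$\mathbb P\Big(\sum_{t\le\tau_1}N_t>x\Big)\le\mathbb P(\tau_1>\epsilon x)+\mathbb P\Big(\sum_{t\le\epsilon x}N_t>x\Big).$$
For small $\epsilon$ both terms decay exponentially in $x$. For the second, split the sum into finitely many iid sums and use Chernoff's bound. This gives the exponential moment. The top exponent is at most $0$ because $M_{0,k}=B_k^{-1}A_{0,\tau_k}A_{0,\tau_0}^{-1}B_0$ and $\tau_k/k$ converges.

Up to bounded factors, every $A_{i,j}$ with $j\le n$ consists of a product $M_{k,l}$ with $l\le n$ and at most two incomplete cycles. The log-norm of an incomplete cycle is at most its length times $\max_{t\le n}N_t$. By the Cauchy–Schwarz inequality, incomplete cycles contribute $O(\log^2n)$ to the expected maximum. The claim follows.

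*Step 2: every iid sequence $(M_t)$ with an exponential moment and top exponent at most $0$ is good.* In the strongly irreducible, proximal case, (F1) with $s=s_0/\sqrt n$ shows that $\log^+\|M_{0,n}\|$ has $L^4$-norm at most $C\sqrt n$. Every integer interval in $(0,n]$ is a disjoint union of dyadic intervals, at most two of each length. The expected maximum is therefore at most
$$C\sum_{2^l\le n}(n/2^l)^{1/4}\,2^{l/2}=O(\sqrt n).$$
By (F2), the same holds without proximality.

Next suppose the matrices are block triangular with strongly irreducible diagonal blocks. Each diagonal block has top exponent at most $0$ and is therefore good. A block of $M_{i,j}$ is a sum of at most $Cn^d$ terms. Each term is a product of at most $d$ runs of diagonal blocks and at most $d$ single off-diagonal blocks. Hence $(M_t)$ is good.

In general, let $H$ be the Zariski closure in $GL_d(\mathbb R)$ of the semigroup $\Gamma$ generated by the support. It is a group, and its Zariski identity component $H^\circ$ is a normal subgroup of finite index. The times at which $M_{0,n}\in H^\circ$ are the return times of a random walk on the finite group $H/H^\circ$. They satisfy the hypotheses of Step 1, with every $B_k$ the identity.

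The support of the cycle products lies in $H^\circ$ and generates a semigroup containing $\Gamma\cap H^\circ$, which is Zariski dense in $H^\circ$. A Zariski connected group that permutes finitely many subspaces fixes each of them. Hence a composition series for $H^\circ$ makes the cycle products block triangular with strongly irreducible diagonal blocks. They are good, and by Step 1 so is $(M_t)$.

*Step 3: exact regeneration.* For $l>q$ write $A_{0,l}=P_l(s,x,s')$, where $s=w_{1-q:0}$, $x=w_{1:l-q}$ and $s'=w_{l-q+1:l}$. Let $r$ be the largest rank of $\partial P_l/\partial x$, over all $l$ and all points at which $P_l$ is invertible. Suppose it is attained for $l_0$. It is then attained on an open set.

Put $l=l_0+2q$ and split the middle variable of $P_l$ as $z=(a,x,b)$, with $a,b\in(0,1)^q$. Then
$$P_l(s,z,s')=Q(b,s')\,P_{l_0}(a,x,b)\,Q(s,a),$$
where $Q$ is the product of $q$ consecutive factors. Since $P_l$ is invertible almost everywhere, there is a point $(s_*,a_*,x_*,b_*,s_*')$ at which $P_l$ is invertible and $\partial P_{l_0}/\partial x$ has rank $r$. Near this point define
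$$\Xi(s,z,s')=Q(b_*,s')^{-1}P_l(s,z,s')\,Q(s,a_*)^{-1}.$$
For $a=a_*$ and $b=b_*$ we have $\Xi=P_{l_0}(a_*,x,b_*)$, which does not depend on $(s,s')$.

Choose $r$ coordinates $z'$ of $x$ and $r$ entries $\eta$ of $\Xi$ such that $\partial\eta/\partial z'$ is invertible at the base point. Let $z''$ collect the other coordinates of $z$. (For $r=0$, both $z'$ and $\eta$ are empty.) By the inverse function theorem, $(s,s',\eta,z'')$ are coordinates on an arbitrarily small neighborhood $O$ of the base point, and we may let them range over a box.

By maximality, $\partial\Xi/\partial(\eta,z'')$ has rank at most $r$ on $O$. As $\eta$ consists of $r$ entries of $\Xi$, this forces $\partial\Xi/\partial z''=0$. We may therefore evaluate $\Xi$ at $z''=z''_*$. There $\Xi$ and $\eta$ are functions of $z'$ alone, and $z'\mapsto\eta$ is injective if $O$ is small. So $\Xi$ is a function of $\eta$ alone, and
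$$P_l=Q(b_*,s')\,\Xi(\eta)\,Q(s,a_*)\quad\text{on }O.\tag{5}$$
For small $O$, the matrices $Q(b_*,s')^{\pm1}$ are bounded, and Lebesgue measure has a density $\mu\ge\epsilon>0$ in the new coordinates.

Cut the innovations into consecutive disjoint blocks $(s,z,s')$ of length $l+q$. Using independent coins, mark a block that lies in $O$ with probability $\epsilon/\mu$. The blocks together with their marks are iid. In a marked block, $(s,s',\eta,z'')$ is uniform on a box, so $s$, $\eta$ and $s'$ are independent.

Number the marked blocks by $k\ge0$. Let $\tau_k$ be the last time index of block $k$, and put $B_k=Q(b_*,s_k')$. By Eq. 5, $B_k^{-1}A_{\tau_{k-1},\tau_k}B_{k-1}$ is a function of $s'_{k-1}$, the intermediate unmarked blocks, $s_k$ and $\eta_k$. These collections are iid in $k$. Steps 1 and 2 complete the proof. ∎

### A.3. Interpolating one observation

Let $G$ be the $N\times(N+q)$ Jacobian matrix of $w_{1-q:N}\mapsto V_{1:N}$. It has full rank because $\partial_0g>0$. The following proof uses the integration by parts of Malliavin calculus (see Nualart, 2006).

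**Lemma 3.** *If $g$ is smooth, then for all $N\ge2$ and $1\le t\le N$,*
$$I(V_t;V_{1:t-1},V_{t+1:N})\le C\big(\log N+\mathbb E\log^+\operatorname{tr}(GG^\top)^{-1}\big).$$

*Proof.* The left-hand side equals $\mathbb E\log\pi(V_{1:N})$, where $\pi$ is the conditional density of $V_t$ given the other observations. Put
$$\Theta=N+\operatorname{tr}(GG^\top)^{-1}+\sum_{j=1-q}^N\frac1{w_j(1-w_j)}.$$
Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For $y\ge2$ consider the vector field
$$X=\chi(\Theta/y)\,G^\top(GG^\top)^{-1}e_t$$
on the open unit cube. It is $C^1$, has compact support and satisfies $GX=\chi(\Theta/y)e_t$.

On its support, $N$, $\|(GG^\top)^{-1}\|$ and the reciprocal distance to the boundary are at most $2y$. Smoothness of $g$ therefore gives $|\operatorname{div}X|\le y^b$, with $b$ independent of $N$, $t$ and $y$.

For a bounded function $f$ on $(0,1)^N$, let $\tilde f(v)$ be its integral in the $t$-th coordinate from $0$ to $v_t$. For smooth $f$, the divergence theorem gives
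$$\mathbb E[\chi(\Theta/y)f(V_{1:N})]=-\mathbb E[\tilde f(V_{1:N})\operatorname{div}X].$$
By the monotone class theorem this holds for all bounded Borel functions $f$. Take $f=1\{\pi>y^{b+1}\}$. Then $\tilde f\le y^{-b-1}$, and so
$$\mathbb P\big(\pi(V_{1:N})>y^{b+1}\big)\le\mathbb P(\Theta>y)+1/y.$$
Integrating against $dy/y$ yields $\mathbb E\log\pi\le(b+1)(\mathbb E\log\Theta+2)$, which implies the claim. ∎

### A.4. Information and the maximum of a random walk

For $q=1$ put $S_k=\xi_1+\dots+\xi_k$ and $S_n^*=\max_{0\le k\le n}S_k$.

**Lemma 4.** *Let $g$ be monotone and smooth with constant $K$, and let $\mathbb E|\xi_1|<\infty$. Then $\Delta_0(V)<\infty$, and with $C$ depending only on $K$,*
$$-\log(n+1)\le L_n-\big(\mathbb ES_n^*-n\lambda^+\big)\le C\log(n+1)+\mathbb E\max_{1\le t\le n}\xi_t^-.$$

*Proof.* We first estimate $J_n=I(w_0;V_{1:n})$. Define residuals by $\hat w_0(x)=x$ and $\hat w_t(x)=h(V_t,\hat w_{t-1}(x))$. Each $\hat w_k$ is strictly monotone, with $\hat w_k(w_0)=w_k$ and $|\hat w_k'(w_0)|=e^{S_k}$. Let $\pi_k$ be the conditional density of $w_k$ given $V_{1:n}$. Then
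$$J_n=\mathbb E\log\pi_0(w_0),\qquad\pi_0(x)\propto\prod_{t=1}^n\frac1{\partial_0g(\hat w_t(x),\hat w_{t-1}(x))}.$$

*Lower bound.* A change of variables gives $\pi_0(w_0)=\pi_k(w_k)e^{S_k}$. Since $\pi_k$ is a density on $(0,1)$, we have $\mathbb E[1/\pi_k(w_k)]\le1$. Hence $\mathbb E[e^{S_n^*}/\pi_0(w_0)]\le n+1$. By Jensen's inequality,
$$J_n\ge\mathbb ES_n^*-\log(n+1).\tag{6}$$

*Upper bound.* Let $a_t=C\,\delta(w_t,w_{t-1})^{-C}e^{\xi_t^-}$. For large $C=C(K)$, the sup-norm ball of radius $1/a_t$ around $(w_t,w_{t-1})$ lies in the open unit square. On this ball, $\delta$ and $|\partial_1g|$ are at least half their values at the center. Enlarging $C$, both $\log\partial_0g$ and $\log|\partial_1g/\partial_0g|$ are $a_t$-Lipschitz there.

Put $a=\sum_{t\le n}a_t$, and move $x$ away from $w_0$ by at most $e^{-S_n^*}/(3a)$. As long as $\max_k|\hat w_k'|\le3e^{S_n^*}$ along the way, every residual stays within $1/a$ of $w_k$. Then $\log|\hat w_k'(x)|\le S_k+1$. Since $e<3$, continuity shows that the bound persists on the whole interval.

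On that interval we likewise have $\pi_0(x)\ge\pi_0(w_0)/e$. As $\pi_0$ integrates to one, $\log\pi_0(w_0)\le S_n^*+\log a+2$. Therefore
$$J_n\le\mathbb ES_n^*+C\log(n+1)+\mathbb E\max_{t\le n}\xi_t^-.\tag{7}$$

*From $J_n$ to $L_n$.* Given $V_{1:n}$, the variables $w_0$ and $w_n$ determine each other. Moreover, $V_{n+1}$ depends on the past only through $w_n$. With $J_0=0$, it follows that
$$J_{n+1}-J_n=I(w_n;V_{n+1}\mid V_{1:n})=J_1-\sum_{k=1}^nI_k(V).$$
The left-hand side is non-negative, so $\Delta_0(V)\le J_1<\infty$. By Eq. 2, $J_{n+1}-J_n=j+\Delta_n(V)$ with $j=\lim J_n/n$. Thus $L_n=J_n-nj$.

The ergodic theorem and uniform integrability give $\mathbb ES_n^*/n\to\lambda^+$, and integrability gives $\mathbb E\max_{t\le n}\xi_t^-=o(n)$. Eqs. 6 and 7 now yield $j=\lambda^+$, an identity in the spirit of the entropy formula of Pesin (1977). The lemma follows. ∎

## Appendix B. Proofs

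### B.1. Proof of Proposition 1: Regularity of standard copulas

Call a function *tame* if its absolute value is bounded by $C\delta^{-C}$. Tame functions have finite moments of some positive order.

First let $q=1$. The $h$-functions of four of the families are
$$\begin{aligned}
\text{normal:}\quad&h=\Phi\Big(\big(\Phi^{-1}(u)-\theta\Phi^{-1}(v)\big)/\sqrt{1-\theta^2}\Big),\\
\text{Frank:}\quad&h/(1-h)=e^{-\theta v}(1-e^{-\theta u})/(e^{-\theta u}-e^{-\theta}),\\
\text{Clayton:}\quad&h=\big(1+v^\theta(u^{-\theta}-1)\big)^{-1-1/\theta},\\
\text{Gumbel:}\quad&h=r^{\theta-1}e^{y-y/r},\qquad y=-\log v,\quad r=y\big((-\log u)^\theta+y^\theta\big)^{-1/\theta}.
\end{aligned}$$
Differentiation shows that the first and second derivatives of $h$, and the reciprocals of both first derivatives, are tame in $(u,v)$. Here one uses $\Phi^{-1}(u)^2\le2\log(1/\delta)$ and $\delta\le-\log u\le\log(1/\delta)$, and the same for $v$. The bounds are locally uniform in $\theta$, away from the independence copula.

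In these families $h$ is monotone in $v$, and $\int_0^1h(u,v)\,dv=u$. Hence $u\ge h\min\{v,1-v\}$ and $1-u\ge(1-h)\min\{v,1-v\}$. This gives $\delta(g(w,v),v)\ge\delta(w,v)^2$. By implicit differentiation, $g$ is smooth and $1/\partial_1g$ is tame. So $g$ is regular and monotone.

For the $t$-copula with parameters $(\rho,\nu)$, let $T_\nu$ be the Student distribution function, $y=T_\nu^{-1}(v)$ and $z=T_{\nu+1}^{-1}(w)$. Then
$$g(w,v)=T_\nu\big(\rho y+s(y)z\big),\qquad s(y)^2=(1-\rho^2)(\nu+y^2)/(\nu+1).$$
This function is smooth because Student densities have polynomial tails. Furthermore, $\partial_1g$ equals $\rho+s'(y)z$ times a factor with tame reciprocal. Since $z$ is independent of $y$ and has a bounded density,
$$\mathbb E|\rho+s'(y)z|^{-1/2}\le C\,\mathbb E|s'(y)|^{-1/2}<\infty.$$
Eq. 3 follows from Hölder's inequality.

Now consider Eq. 1. Every $g_i$ is smooth, including $g_i(w,v)=w$ for the independence copula. Integrating the lower bound on $\partial_0g_i$ gives $\min\{g_i,1-g_i\}\ge(\delta/2)^{K+1}/K$. By the chain rule, the composition is smooth. Finally, $\partial_qg$ equals $\partial_1g_q(x_0,x_q)$ times factors with tame reciprocals, so Eq. 3 holds. ∎

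### B.2. Proof of Proposition 2: Upper bound

Fix $n>q$ and put $N=2n$. Divide each row of $G$ by the corresponding value of $\partial_0g$, and call the result $\hat G$. The equation $\hat Gx=0$ is the linear recursion
$$x_t=-\sum_{k=1}^q\frac{\partial_kg}{\partial_0g}(w_t,\dots,w_{t-q})\,x_{t-k}.$$
Let $A_t$ be its companion matrix, which maps $x_{t-q:t-1}$ to $x_{t-q+1:t}$. Its entries are $C^1$ and tame, and $|\det A_t|=|\partial_qg/\partial_0g|$. By Eq. 3, Lemma 2 applies to each exterior power $\wedge^rA_t$, $1\le r\le q$.

Let $\gamma_r$ be the top exponents of these powers, and put $\gamma_*=\max\{0,\gamma_1,\dots,\gamma_q\}$. Then
$$Y=\frac q2\log(N+q)+q\max_r\max_{0\le i\le j\le N}\big(\log\|\wedge^rA_{i,j}\|-(j-i)\gamma_r\big)$$
is non-negative and satisfies $\mathbb EY=O(\sqrt N)$.

*Gram determinants.* Let $F_{i,j}$ be half the log-determinant of the Gram matrix of rows $i+1,\dots,j$ of $\hat G$, with $F_{i,i}=0$. On the columns $i+1-q,\dots,j$, these rows form a matrix $[P\mid T]$ with $T$ unitriangular. They vanish elsewhere.

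Let $D_k$ be the row vector with $x_k=D_k\,x_{i+1-q:i}$ for all solutions of the recursion. The $D_k$ with $i+1-q\le k\le j$ are the rows of the $q\times q$ identity, followed by those of $-T^{-1}P$. By Sylvester's identity and the Cauchy–Binet formula,
$$e^{2F_{i,j}}=\det\sum_{k=i+1-q}^jD_k^\top D_k=\sum_{k_1<\dots<k_q}|D_{k_1}\wedge\dots\wedge D_{k_q}|^2.\tag{8}$$

Put $k_0'=i$ and $k_l'=\max\{k_l,i\}$. Each $D_{k_l}$ is a row of $A_{i,k_l'}$. Extract the common right factor $A_{i,k_1'}$ from the wedge product, drop the first factor, which is then a unit vector, and repeat. This gives
$$|D_{k_1}\wedge\dots\wedge D_{k_q}|\le\prod_{l=1}^q\big\|\wedge^{q+1-l}A_{k'_{l-1},k'_l}\big\|.$$
The last sum in Eq. 8 has at most $(N+q)^q$ terms. Hence
$$F_{i,j}\le(j-i)\gamma_*+Y.\tag{9}$$

For a lower bound, keep only the first $q$ and the last $q$ vectors $D_k$ in Eq. 8. Then
$$e^{2F_{0,N}}\ge\det(\mathrm{Id}+A_{0,N}^\top A_{0,N})\ge\max\{1,\|\wedge^rA_{0,N}\|^2\}$$
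for every $r$. It follows that $\mathbb EF_{0,N}\ge N\gamma_*$.

*The inverse Gram matrix.* Cramer's rule, Fischer's determinant inequality and Eq. 9 give
$$\tfrac12\log\big[(\hat G\hat G^\top)^{-1}\big]_{tt}\le F_{0,t-1}+F_{t,N}-F_{0,N}\le N\gamma_*+2Y-F_{0,N}.$$
The right-hand side does not depend on $t$, is non-negative by Eq. 9, and has mean at most $2\mathbb EY$. Summing the diagonal and undoing the row scaling costs $O(\log N)$ in expected logarithm. Therefore
$$\mathbb E\log^+\operatorname{tr}(GG^\top)^{-1}=O(\sqrt N).$$

*The loss.* The blocks $V_{1:n}$ and $V_{n+q+1:N}$ are independent. The chain rule and Lemma 3 yield
$$I(V_{1:n};V_{n+1:N})=\sum_{t=n+1}^{n+q}I(V_{1:n};V_t\mid V_{t+1:N})\le\sum_{t=n+1}^{n+q}I(V_t;V_{1:t-1},V_{t+1:N})\le C\sqrt n.$$
Again by the chain rule, the left-hand side equals $\sum_{1\le i\le n<j\le N}I_{j-i}(V)$. This is at least $\sum_{k\le n}kI_k(V)$.

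Hence $\sum_{n/2<k\le n}I_k(V)\le Cn^{-1/2}$ for all $n\ge1$. Summing over dyadic ranges in Eq. 2 gives $\Delta_m(V)\le C(m+1)^{-1/2}$, and thus $L_n\le C\sqrt n$. By Lemma 1 and monotonicity, $\Delta_{p+n-1}(U)\le L_n/n\le Cn^{-1/2}$. ∎

### B.3. Proof of Proposition 3: Exact asymptotics

Part i) is part ii) for a constant sequence. We prove ii) and suppress the index $m$ where possible.

Regularity gives $\mathbb Ee^{s|\xi_1|}\le C$, with $s>0$ and $C$ depending only on $K$. Given $w_0$, the vectors $U_{1-p:0}$ and $V_{1:n}$ are independent, so $I(U_{1-p:0};V_{1:n})\le I(U_{1-p:0};w_0)\le C$. By Lemmas 1 and 4, uniformly along the sequence,
$$\sum_{k=0}^{n-1}\Delta_{p+k}(U)=\mathbb ES_n^*-n\lambda^++O(\log(n+1)).\tag{10}$$

Put $\eta(v)=\mathbb E[\xi_1\mid w_0=v]-\lambda$ and
$$d_t=\xi_t-\lambda-\eta(w_{t-1})+\eta(w_t).\tag{11}$$
These are martingale differences with variance $\sigma_m^2$ and uniformly bounded fourth moments. Their conditional variances are iid functions of $w_{t-1}$. Also $\mathbb E\max_{k\le n}|\eta(w_k)|=O(\log(n+1))$.

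By the functional central limit theorem for martingale arrays (Billingsley, 1999, Theorem 18.2), $m^{-1/2}(S_{\lfloor mr\rfloor}-\lfloor mr\rfloor\lambda_m)$ converges weakly to $\sigma W_r$, where $W$ is a standard Brownian motion. Doob's $L^2$-inequality gives uniform integrability of the maxima over bounded intervals.

The quantity $\mathbb ES_n^*-n\lambda^+$ equals $\mathbb E\max_kS_k$ if $\lambda\le0$, and $\mathbb E\max_k(S_k-S_n)$ if $\lambda>0$. In the second case we reverse time in the limit. For finite $\ell$ and $n/m\to x>0$, we obtain
$$m^{-1/2}\big(\mathbb ES_n^*-n\lambda_m^+\big)\to H_\ell(x):=\mathbb E\max_{0\le r\le x}(\sigma W_r-|\ell|r).$$
For infinite $\ell$ the limit is $H_\ell(x)=0$. Indeed, reducing the absolute drift increases both maxima, and $H_\ell(x)\to0$ as $|\ell|\to\infty$.

For a random walk $\tilde S$ with iid integrable steps, Kac's (1954) formula states that $\mathbb E\max_{0\le k\le n}\tilde S_k=\sum_{k=1}^n\mathbb E\tilde S_k^+/k$. Applying it to discretizations of Brownian motion with drift gives
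$$H_\ell(x)=\int_0^x\mathbb E(\sigma W_r-|\ell|r)^+\,\frac{dr}r.$$

The summands in Eq. 10 are non-increasing. For $0<\epsilon<1$, every limit point of $\sqrt m\,\Delta_m(U^{(m)})$ therefore lies between
$$\frac{H_\ell(1+\epsilon)-H_\ell(1)}\epsilon\quad\text{and}\quad\frac{H_\ell(1)-H_\ell(1-\epsilon)}\epsilon.$$
As $\epsilon\to0$, both tend to $H_\ell'(1)=\mathbb E(\sigma\mathcal N-|\ell|)^+$. ∎

### B.4. Proof of Proposition 4: Arbitrarily slow decay

Let $T_n=\sup_{m^2\ge n}(5\varepsilon_m+m^{-1/2})$, which decreases to zero. Define
$$\beta(v)=\sum_{j\ge1}(T_j-T_{j+1})\,je^{-jv},\qquad a=2+\int_0^1\beta,\qquad b(v)=\int_0^ve^{a-\beta(x)}\,dx.$$
Then $a\le2+T_1$, $0<b'\le e^a$ and $|b''(v)|\le e^aT_1v^{-2}$.

Let $F$ be the distribution function of $\operatorname{logit}w_1+b(w_0)$, and put
$$g(w,v)=F\big(\operatorname{logit}w+b(v)\big).$$
This is a monotone MAG function. Since $b$ is bounded, $F'$ lies between two positive multiples of the logistic density, and $|F''|\le F'$. Hence $g$ is smooth, and the copula density $1/\partial_0g$ is bounded above and away from zero.

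Here $\xi_t=a-\beta(w_{t-1})+\log(w_t(1-w_t))$ is integrable with $\lambda=0$. Lemma 4 and Eq. 2 give $\Delta_m(V)\to0$.

The function $\zeta(w)=a-\beta(w)+\log(w(1-w))$ has integral zero, and
$$S_n\ge\sum_{t=0}^{n-1}\zeta(w_t)+\log(w_n(1-w_n)).$$
For $n\ge2$, let $\Omega_n$ be the event that $w_0,\dots,w_{n-1}\ge1/n$. Since $\int_0^{1/n}\beta\ge(1-e^{-1})T_n$,
$$\mathbb ES_n^*\ge\mathbb E[S_n1_{\Omega_n}]\ge-n\Big(1-\frac1n\Big)^{n-1}\int_0^{1/n}\zeta\;-2\ge\frac{nT_n}5-a-2.$$

Take $n=m^2$. Lemma 4 gives $L_n\ge nT_n/5-C\log(n+1)$, while Lemma 1 gives $L_n\le m\Delta_0(V)+n\Delta_m(V)$. Thus $\Delta_m(V)\ge T_{m^2}/5-C/m$, which is at least $\varepsilon_m$ for large $m$. ∎

### B.5. Proof of Proposition 5: Critical parameters

We differentiate the $h$-functions of Appendix B.1 in $v$. Square-integrable terms of the form $f(w_t)-f(w_{t-1})$ affect neither $\lambda$ nor $\sigma$.

*Normal copula.* Here $\xi_t$ equals $\log(|\theta|/\sqrt{1-\theta^2})$ plus such a term, with $f=\log\Phi'\circ\Phi^{-1}$.

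*Frank copula.* We have $\partial h/\partial v=-\theta h(1-h)$, so
$$\xi_t=\log|\theta|+\log w_t+\log(1-w_t).$$
The entries of the table follow from $\int_0^1\log w\,\log(1-w)\,dw=2-\pi^2/6$.

*Clayton copula.* We find
$$\xi_t=\log(1+\theta)+\log\big(1-w_t^{\theta/(1+\theta)}\big)+\log w_t-\log w_{t-1}.$$
The variable $1-w_t^{\theta/(1+\theta)}$ has the Beta$(1,1+1/\theta)$ distribution. The mean and variance of its logarithm give the entries of the table. The exponent $\lambda$ increases strictly from $-\infty$ to $\infty$ on $\theta>0$, and $\sigma>0$ throughout.

*Gumbel copula.* Evaluate $y$ and $r$ at $(V_t,w_{t-1})$. Then $\xi_t=\log D+\log w_t-\log w_{t-1}$, where
$$D=1-r^{\theta-1}+(\theta-1)(1-r^\theta)/y.$$
The variable $y$ is standard exponential, and $r^\theta$ is uniform (Genest and Rivest, 1993). Since
$$\frac{1-r^\theta}y\le\frac D{\theta-1}\le-\log r^\theta+\frac1y,$$
the difference $\lambda-\log(\theta-1)$ is bounded over $\theta>1$. By the locally uniform bounds of Appendix B.1 and dominated convergence, $\lambda$ is continuous in $\theta$. So it has a zero.

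Suppose $\sigma=0$, and write $\xi_t=\xi(w_t,w_{t-1})$. Then $d_t=0$ in Eq. 11, so $\xi(w,v)+\xi(v,w)=2\lambda$ almost everywhere. By continuity, $\xi(v,v)$ is constant.

The diagonal $h(u,v)=v$ is parametrized by $r\in(1/2,1)$ through $y=(\theta-1)\log(1/r)/(2-1/r)$. Along it,
$$e^{\xi}=1-r^{\theta-1}+\frac{(1-r^\theta)(2-1/r)}{\log(1/r)}.$$
This tends to $\theta>1$ as $r\to1$ and to $1-2^{1-\theta}<1$ as $r\to1/2$, a contradiction. Hence $\sigma>0$.

Proposition 3 now gives the assertion for the MAG$(1)$ series.

*Normal AR-copula.* It remains to verify Eq. 4. The causal solution is
$$X_t=\Phi^{-1}(U_t)=\sqrt{1-\phi^2}\,\sum_{i\ge0}\phi^i\,\Phi^{-1}(V_{t-i}).$$
It has finite variance, so its differential entropy is bounded above.

At the parameters considered, $\partial_1g>0$. Fix all innovations except $w_{-1}$. Since $\phi\ge0$ and $(\Phi^{-1})'\ge1$, the variable $X_0$ is increasing in $w_{-1}$, with derivative at least $\sqrt{1-\phi^2}\,\partial_1g(w_0,w_{-1})$. The conditional differential entropy of $X_0$ given $w_0$ is therefore at least
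$$\tfrac12\log(1-\phi^2)+\mathbb E\log\partial_1g(w_0,w_{-1})>-\infty.$$
Thus $I(U_0;w_0)<\infty$, and Proposition 3 applies. ∎
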